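# Sharp Limits on Efficiency Boosting in Mutual Transfer Learning with Estimated Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

In mutual transfer learning every data unit is a target. When the variance components are known, one fused estimate is at least as accurate as each unit's own estimate in every direction. We determine how much of this guarantee survives in the Gaussian model when covariances must be estimated. Suppose the covariance of $q$ random effects has an independent Wishart estimate with $\nu$ degrees of freedom. For $q\ge3$ and every $\nu$, there are designs on which no estimator retains the guarantee. For $q\ge4$, $\nu\ge C_0q$ with $C_0$ an absolute constant, and known subgroups, the least inflation of mean squared error that can be guaranteed over all designs and all numbers of global features is exactly $(\nu-1)/(\nu-q)$. Plug-in confidence distribution fusion attains it. We also treat units that each estimate their own $r\times r$ covariance, which includes the multivariate Graybill–Deal problem. If $\nu_i\ge4r+6$ and each known subgroup has at least two units, the optimal factors are exactly $(\nu_i-1)/(\nu_i-r)$, and one estimator attains all of them.

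## 1. Introduction

Mutual transfer learning (MTL), introduced by Cheng, Qiao & Cheng (2020), treats each of $M$ data units as both a source and a target. Unit $i$ follows the linear mixed model

$$y_i=x_i\beta+z_i\alpha_{L_i}+z_iu_i+\varepsilon_i. \tag{1}$$

The coefficient $\beta\in\mathbb R^p$ of the global features is shared by all units. The coefficient $\alpha_s\in\mathbb R^q$ of the heterogeneous features is shared within subgroup $s\in\{1,\dots,S\}$. The random effect $u_i$ has covariance $\Psi$.

Every unit has a reason to take part because of the *efficiency boosting* property in their Corollary 4.1(ii). The estimate obtained by fusing the units' confidence distributions (CDs) has covariance at most that of every unit estimate, in every direction. Their analysis takes the variance components as known and notes that they can otherwise be estimated consistently.

We ask how far efficiency boosting extends to estimated covariances in finite samples. We measure an estimator by its *inflation*, the largest ratio of its mean squared error to that of a unit estimate, over all units, directions and parameter values. Efficiency boosting means inflation at most one. In the Gaussian model we obtain three results.

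1. **Efficiency boosting cannot be retained.** Give the analyst an independent Wishart estimate of $\Psi$ with $\nu$ degrees of freedom. For $q\ge3$ and every $\nu$, there are two-unit designs on which every estimator has inflation above one. This includes biased and nonlinear estimators that know the subgroups. Without the Wishart estimate, the least inflation is unbounded over designs.
2. **The worst-case price is $(\nu-1)/(\nu-q)$.** This holds for $q\ge4$, $\nu\ge C_0q$ and known subgroups, with the worst case taken over $p$, $M$ and the designs. Plug-in CD fusion attains it.
3. **With unit-specific covariances, each unit pays only for its own degrees of freedom.** Let $r=p+q$ and $\nu_i\ge4r+6$, and let the subgroups be known, each with at least two units. Finite factors $c_1,\dots,c_M$ can be guaranteed together if and only if $c_i\ge(\nu_i-1)/(\nu_i-r)$ for all $i$.

The third result concerns a classical problem. Graybill & Deal (1959) showed that two scalar sample means, weighted by estimated precisions, beat both means once each variance has ten degrees of freedom. Norwood & Hinkelmann (1977) and Shinozaki (1978) treated more populations. The closest earlier work is Chiou & Cohen (1985), who showed that the multivariate version of this particular estimator fails to dominate a sample mean in covariance. Loh (1991) studied alternative estimators under a scalar quadratic loss. Our lower bound covers every estimator, and our upper bound matches it.

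The Kantorovich-type bounds of Kariya (1981) compare plug-in generalized least squares (GLS) with its oracle. In our setting that method gives $1+O(q/\nu)$, without the optimal constant. The fraction $(\nu-1)/(\nu-q)$ is familiar as the cost of adjusting for $q-1$ covariates (Rao, 1967). Our contribution is to show that mutual transfer forces this cost in the worst case and, under the conditions above, never requires more. Two of our lower bounds use the diffuse Gaussian prior argument from random-design regression; see Mourtada (2022). One upper bound uses Wishart integration by parts in the manner of Stein and Haff (Haff, 1979).

Section 2 sets up the criterion and the estimators, and Section 3 states the results. All proofs are in the supplementary material after the references.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the Loewner order. The Wishart law $\mathcal W_q(\nu,\Psi)$ is that of a sum of $\nu$ independent matrices $uu^\top$ with $u\sim\mathcal N(0,\Psi)$. The letter $C$ denotes an absolute constant that may change between occurrences.

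## 2. Methodology

### 2.1. Unit Estimates and Inflation

Let $u_i\sim\mathcal N(0,\Psi)$ and $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2I)$ be independent, with $\Psi\succ0$. The designs $f_i=(x_i,z_i)$ are fixed and have full column rank $r=p+q$. We take $\sigma_\varepsilon^2$ and the labels $L_i$ as known. This strengthens the lower bounds and is an assumption of the upper bounds.

Put $\eta=(\beta,\alpha_1,\dots,\alpha_S)$, and define $G_i$ by $G_i\eta=(\beta,\alpha_{L_i})$. With $J=(0,I_q)^\top\in\mathbb R^{r\times q}$, the least squares estimate of unit $i$ is

$$\breve\eta_i\sim\mathcal N(G_i\eta,\Sigma_i),\qquad \Sigma_i=V_i+J\Psi J^\top,\qquad V_i=\sigma_\varepsilon^2(f_i^\top f_i)^{-1}. \tag{2}$$

Since $\mathrm{Cov}(y_i)f_i(f_i^\top f_i)^{-1}=f_i\Sigma_i$, this is also the unit GLS estimate of Cheng et al. (2020), and $\Sigma_i^{-1}$ is its CD precision matrix. Every $V_i\succ0$ arises from some design. The residuals are independent of the $\breve\eta_i$ and have a known law, so they only supply randomization. Our lower bounds allow randomized estimators.

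For an estimator $\delta$ of $\eta$, let $\iota_i(\delta)$ be the least $c\in[0,\infty]$ such that

$$\mathsf E\big[G_i(\delta-\eta)(\delta-\eta)^\top G_i^\top\big]\preceq c\,\Sigma_i\quad\text{for all parameter values.} \tag{3}$$

The inflation is $\iota(\delta)=\max_i\iota_i(\delta)$. Cheng et al. (2020) state efficiency boosting separately for the two diagonal blocks of (3). The joint inequality implies both, and the two versions agree when $p=0$.

### 2.2. CD Fusion with Estimated Covariances

Given positive definite matrices $\widehat\Sigma_i$, CD fusion (Liu, Liu & Xie, 2015) returns

$$\widehat\eta=\Big(\sum_iG_i^\top\widehat\Sigma_i^{-1}G_i\Big)^{-1}\sum_iG_i^\top\widehat\Sigma_i^{-1}\breve\eta_i. \tag{4}$$

The choice $\widehat\Sigma_i=\Sigma_i$ gives the oracle $\widehat\eta_{\rm OR}$, which has inflation at most one by the Gauss–Markov theorem. We study two settings in which this choice is unavailable.

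**Setting A (Common Random-Effect Covariance).** The unknowns are $\eta$ and $\Psi$. Besides the data, we observe an independent matrix $\nu\widehat\Psi\sim\mathcal W_q(\nu,\Psi)$. It idealizes $\nu$ within-subgroup contrasts among additional, very large units. The case $\nu=0$ is model (1) with no side information. For $\nu>0$ we use $\widehat\Sigma_i=V_i+J\widehat\Psi J^\top$.

**Setting B (Unit-Specific Covariances).** The unknowns are $\eta$ and arbitrary matrices $\Sigma_i\succ0$. We observe $\breve\eta_i\sim\mathcal N(G_i\eta,\Sigma_i)$ and $U_i\sim\mathcal W_r(\nu_i,\Sigma_i)$, all independent. This arises when unit $i$ averages $\nu_i+1$ independent and identically distributed Gaussian estimates. For $\nu_i>r+3$ we use

$$\widehat\Sigma_i=h_iU_i,\qquad h_i=\frac{\nu_i-1}{(\nu_i-r)(\nu_i-r-3)}. \tag{5}$$

With one subgroup and equal $\nu_i$, this gives the multivariate Graybill–Deal estimator.

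## 3. Theoretical Guarantees

### 3.1. Lower Bounds for All Estimators

The following example shows where the obstruction comes from.

**Example 3.1.** Let $p=0$ and $q=3$. Unit 1 measures coordinates 1 and 2 of its coefficient vector precisely, unit 2 measures coordinates 1 and 3, and each learns almost nothing about the remaining coordinate. A fused estimate reports one value for coordinate 1, so it must move away from at least one unit's value. To preserve that unit's accuracy in every direction, it must move the unit's other coordinate along a regression line. The slope of this line depends on the unknown $\Psi$.

**Theorem 3.1 (Lower Bound).** *Consider Setting A with $\nu\ge0$. Let $1\le k\le q-1$, $2\le m\le M$ and $k+m\le p+q$. Then, over full-rank designs for $M$ units in one subgroup,*

$$\sup_{\rm designs}\ \inf_\delta\ \iota(\delta)\ \ge\ 1+\Big(1-\frac1m\Big)\frac{k}{\nu-k-1},$$

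*where the right side is $+\infty$ if $\nu\le k+1$.*

Take $p=0$, $q\ge3$, $k=q-2$ and $m=2$. For every $\nu$, there is then a design on which no estimator has the efficiency boosting property, even in its blockwise form. This holds for every method of estimating $\Psi$ from the available observations.

The designs in the proof are ill-conditioned. The next result shows how much variation among the $V_i$ is needed when there is no side information.

**Theorem 3.2 (Designs of Bounded Spread).** *Consider Setting A with $\nu=0$, $p=0$, $S=1$, $q\ge2$ and $M\ge3$. There is an absolute constant $c_*>0$ such that, for every $\kappa\ge1$,*

$$c_*\frac\kappa M\ \le\ \sup_{\kappa^{-1}I\preceq V_i\preceq I}\ \inf_\delta\ \iota(\delta)\ \le\ \frac\kappa M .$$

*The unweighted average of the unit estimates achieves the upper bound.*

Thus efficiency boosting can be guaranteed on this class when $M\ge\kappa$, and cannot when $M<c_*\kappa$. With $\Psi$ known, it holds for all $M$ and $\kappa$.

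### 3.2. Optimality of CD Fusion

**Theorem 3.3 (Upper Bound).** *There is an absolute constant $C_0$ such that, in Setting A with $\nu\ge C_0q$, the estimator (4) is unbiased and satisfies the following for all $p$, $M$, labels and full-rank designs.*

*(i) If $q\ge2$, then $\mathrm{Cov}(\widehat\eta)\preceq(1+Cq/\nu)\,\mathrm{Cov}(\widehat\eta_{\rm OR})$.*

*(ii) If $q\ge4$, then $\iota(\widehat\eta)\le(\nu-1)/(\nu-q)$.*

Part (i) is a bound of Kariya's type, included to show that the estimator keeps the gains from pooling. Part (ii) has no remainder term. Theorem 3.1 with $k=q-1$ and $m=p+1$ shows that it is sharp.

**Corollary 3.1 (Exact Price).** *In Setting A, let $q\ge4$ and $\nu\ge C_0q$. For $p\ge1$ and $M\ge p+1$,*

$$1+\frac p{p+1}\cdot\frac{q-1}{\nu-q}\ \le\ \sup_{\text{labels, designs}}\ \inf_\delta\ \iota(\delta)\ \le\ 1+\frac{q-1}{\nu-q}.$$

*In particular, the supremum over $p$ and $M$ as well equals $(\nu-1)/(\nu-q)$.*

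Global features are needed only for the exact constant. For $p=0$, $q\ge4$ and $\nu\ge2q$, take $m=\lceil\sqrt q\rceil$ and $k=q-m$. Theorem 3.1 then recovers a fraction $1-O(q^{-1/2})$ of the excess $(q-1)/(\nu-q)$.

### 3.3. Unit-Specific Covariances

In Setting B the answer is exact for every number of units, under an explicit sample size condition.

**Theorem 3.4 (Attainable Inflation Factors).** *Consider Setting B.*

*(i) Suppose units $i\ne j$ share a subgroup and $\nu_i>r$. Every estimator with $\iota_j(\delta)<\infty$ has $\iota_i(\delta)\ge(\nu_i-1)/(\nu_i-r)$.*

*(ii) Suppose $\nu_i\ge4r+6$ for all $i$. The estimator (4) with weights (5) is unbiased, and*

$$\iota_i(\widehat\eta)\le\frac{\nu_i-1}{\nu_i-r}\ \text{ for all } i,\qquad \mathrm{Cov}(\widehat\eta)\preceq\max_i(\nu_ih_i)\,\mathrm{Cov}(\widehat\eta_{\rm OR}).$$

Under the condition in (ii), the units' guarantees therefore do not trade off against each other. Giving any finite guarantee to one partner already imposes the full price on unit $i$, and giving optimal guarantees to all partners costs it nothing further. For $r=1$ the factor is one and the condition is $\nu_i\ge10$, which recovers the classical scalar result.

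We have not computed $C_0$ or optimized the condition $\nu_i\ge4r+6$. For $q\in\{2,3\}$ in Setting A, our bounds show that the worst-case price is $1+\Theta(1/\nu)$ for large $\nu$, but they do not determine its exact value.

# Supplementary Material

We use repeatedly that for $A\sim\mathcal W_k(\nu,I)$ with $k\ge1$,

$$\lim_{s\downarrow0}\mathsf E\,\mathrm{tr}(A+sI)^{-1}=\begin{cases}k/(\nu-k-1),&\nu>k+1,\\ \infty,&\text{otherwise.}\end{cases} \tag{S1}$$

## S.1. Proofs of Theorems 3.1 and 3.4(i)

### Proof of Theorem 3.1

**The construction.** Criterion (3) is invariant under invertible linear changes of coordinates. Replace $(\beta,\alpha)$ by $(\omega,a)$, where $\omega$ consists of the first $k$ coordinates of $\alpha$ and

$$a=\big(\alpha^{(k+1)},\dots,\alpha^{(q)},\ \alpha^{(q)}+\beta^{(1)},\dots,\alpha^{(q)}+\beta^{(p)}\big)\in\mathbb R^{r-k}.$$

For $B\in\mathbb R^{(q-k)\times k}$, let $\Psi$ be the covariance of $u_i=(\zeta_i,B\zeta_i+\xi_i)$, where $\zeta_i$ and $\xi_i$ are independent standard Gaussian vectors. In the new coordinates,

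$$Ju_i=\big(\zeta_i,\ D(B\zeta_i+\xi_i)\big),$$

where each row of $D$ is a standard basis vector. Let $b_j^\top$ be row $j$ of $DB$. It is one of the rows of $B$.

Take $V_i$ diagonal in these coordinates. For $i\le m$, its entries are $\epsilon$ on $\omega$ and on $a_i$, and $1/\epsilon$ elsewhere. For $i>m$, all its diagonal entries are $1/\epsilon$.

Unit $j\le m$ estimates $a_j-b_j^\top\omega$ with variance $1+\epsilon+\epsilon|b_j|^2$. Fix $\omega=0$, and give the entries of $(a,B)$ independent $\mathcal N(0,\epsilon^{-1/2})$ priors. Writing $\delta=(\delta_\omega,\delta_a)$ and averaging (3) over the prior gives

$$\sum_{j\le m}\mathsf E\big(\delta_{a,j}-a_j-b_j^\top\delta_\omega\big)^2\le m\,\iota(\delta)\,(1+\epsilon+k\epsilon^{1/2}). \tag{S2}$$

**The posterior.** Reveal all $\zeta_i$, together with the $\nu$ vectors $(\zeta'_l,B\zeta'_l+\xi'_l)$ that generate $\widehat\Psi$. Put $A=\sum_l\zeta'_l\zeta_l'^\top$. The posterior of $(a,B)$ is Gaussian, and its precision depends only on $\epsilon$, the $\zeta_i$ and $A$.

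The $a$-part of $\breve\eta_i$ has conditional mean $a+DB\zeta_i$. Its conditional covariance is $DD^\top$ plus the $a$-block of $V_i$. As $\epsilon\to0$, the inverse of this covariance tends to $e_ie_i^\top$ for $i\le m$ and to zero for $i>m$.

Use the coordinates $(\mu,B)$, where $\mu_j=a_j+b_j^\top\zeta_j$ for $j\le m$ and $\mu_j=a_j$ otherwise. As a quadratic form, the posterior precision converges to

$$\mathrm{tr}(BAB^\top)+\sum_{j\le m}\mu_j^2.$$

Fix $s>0$, the $\zeta_i$ and $A$. For small $\epsilon$, the precision is at most $\mathrm{tr}\{B(A+sI)B^\top\}+(1+s)|\mu|^2$. Hence, for all $x\in\mathbb R^k$ and $j\le m$, the posterior variance satisfies

$$\mathrm{Var}(a_j+b_j^\top x)\ge\frac1{1+s}+(x-\zeta_j)^\top(A+sI)^{-1}(x-\zeta_j). \tag{S3}$$

The posterior expectation of the $j$th squared error in (S2) is at least this variance at $x=\delta_\omega$. The sum over $j\le m$ of the right side of (S3) is smallest when $x$ is the mean of $\zeta_1,\dots,\zeta_m$. By Fatou's lemma,

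$$m\liminf_{\epsilon\to0}\inf_\delta\iota(\delta)\ge\frac m{1+s}+(m-1)\,\mathsf E\,\mathrm{tr}(A+sI)^{-1}.$$

Let $s\downarrow0$ and apply (S1). ∎

### Proof of Theorem 3.4(i)

Take $(i,j)=(1,2)$, and write their common mean as $(\omega,a)\in\mathbb R^{r-1}\times\mathbb R$. Set $\omega$ and the coefficients of the other subgroups to zero. Let $\Sigma_1$ be the covariance of $(\zeta_1,b^\top\zeta_1+\xi_1)$, let $\Sigma_2=\mathrm{diag}(\epsilon I_{r-1},1/\epsilon)$, and let all other covariances be $I/\epsilon$. Give $(a,b)$ the same prior as above.

The guarantees for units 1 and 2 imply

$$\mathsf E(\delta_a-a-b^\top\delta_\omega)^2\le\iota_1(\delta),\qquad \mathsf E(b^\top\delta_\omega)^2\le\iota_2(\delta)(r-1)\epsilon^{1/2}.$$

Thus $\limsup_{\epsilon\to0}\mathsf E(\delta_a-a)^2\le\iota_1(\delta)$.

Reveal $\zeta_1$ and the vectors generating $U_1$. The posterior precision tends to $b^\top Ab+(a+b^\top\zeta_1)^2$, where $A\sim\mathcal W_{r-1}(\nu_1,I)$. The bound (S3) at $x=0$, Fatou's lemma and (S1) give

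$$\liminf_{\epsilon\to0}\mathsf E(\delta_a-a)^2\ge1+\frac{r-1}{\nu_1-r}.$$

For $r=1$, the same argument applies with $\omega$ and $b$ absent. ∎

## S.2. Proof of Theorem 3.2

The unweighted average has covariance at most $(\Psi+I)/M\preceq(\kappa/M)\Sigma_i$. This proves the upper bound. For the lower bound we use two designs.

**First design.** Take $V_1=\Psi=I/\kappa$ and $V_i=I$ for $i>1$. Even with $\Psi$ known, the minimax risk for a coordinate of $\alpha$ is at least $(\kappa/2+M)^{-1}$. Since $\Sigma_1=2I/\kappa$, every estimator has

$$\iota(\delta)\ge\frac{\kappa}{\kappa+2M}. \tag{S4}$$

**Second design.** Let $\kappa\ge M$. We may assume $q=2$, since further coordinates can be made independent noise with a fixed law. Choose unit vectors with $v_1+v_2+v_3=0$. Set

$$V_i=I-(1-\kappa^{-1})v_iv_i^\top\quad(i\le3),\qquad V_i=I\quad(i>3).$$

For $j\le3$, let $P_j$ be the law of the data when

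$$\alpha\sim\mathcal N(0,I/M),\qquad\Psi=(I-v_jv_j^\top)/M+I/\kappa.$$

Put $Y_i=v_i^\top\breve\eta_i$ for $i\le3$, and let $X$ collect the remaining orthonormal coordinates of the data. Under $P_j$ we have $v_j^\top\Sigma_jv_j=2/\kappa$, so

$$\mathsf E_{P_j}(Y_j-v_j^\top\delta)^2\le4(1+\iota(\delta))/\kappa. \tag{S5}$$

The covariance of $\sqrt M\,Y$ under $P_j$ is

$$(v_i^\top v_l)_{i,l\le3}+\tfrac34(I_3-e_je_j^\top)+(2M/\kappa)I_3.$$

The kernel of the first term is spanned by $(1,1,1)$, on which the second term is positive. The eigenvalues of the sum therefore lie between positive absolute constants.

Let $Q$ make $Y$ uniform on $[M^{-1/2},2M^{-1/2}]^3$ and $X$ an independent standard Gaussian vector. The density of $Y$ under $Q$ is at most $C$ times its density under $P_j$.

Under $P_j$, given $\alpha$, the $u_i$ and $Y$, we have $X\sim\mathcal N(\mu,I)$ with $|\mu|^2\le\sum_i|\alpha+u_i|^2$. Thus $\mathsf E_{P_j}|\mu|^2\le5$. The chain rule and convexity of the Kullback–Leibler divergence give

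$$\mathrm{KL}(Q\|P_j)\le\log C+\tfrac C2\,\mathsf E_{P_j}|\mu|^2,$$

which is bounded by an absolute constant.

Under $Q$,

$$\sum_{j\le3}(Y_j-v_j^\top\delta)=\sum_{j\le3}Y_j\ge3M^{-1/2}.$$

So for some $j$, the event $\mathcal E=\{Y_j-v_j^\top\delta\ge M^{-1/2}\}$ has $Q(\mathcal E)\ge1/3$. The inequality $Q(\mathcal E)\log\{1/P_j(\mathcal E)\}\le\mathrm{KL}(Q\|P_j)+\log2$ gives $P_j(\mathcal E)\ge c_0$ for an absolute constant $c_0\in(0,1)$. By (S5),

$$\iota(\delta)\ge\frac{c_0\kappa}{4M}-1.$$

Use this bound when $\kappa/M\ge8/c_0$, and (S4) otherwise. ∎

## S.3. Proof of Theorem 3.3

Let $\nu H\sim\mathcal W_q(\nu,I)$, and put $\lambda=\max(\|H\|,\|H^{-1}\|)$ and $\epsilon=\lambda-1$. We use two published bounds, valid for $\nu\ge q\ge2$ and $t>0$.

- The eigenvalues of $(\nu H)^{1/2}$ are within $\sqrt q+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).
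- With $d=\nu-q+1$, we have $P(\|H^{-1}\|\ge t^2)\le\{\mathrm e\nu/(dt)\}^d$ (Halko, Martinsson & Tropp, 2011, Proposition A.3).

For $\nu\ge C_0q$, these give $\mathsf E\lambda^{18}\le C$ and $\mathsf E\|H-I\|^6\le C(q/\nu)^3$. Since $\epsilon\le\lambda\|H-I\|$, Cauchy–Schwarz yields

$$\mathsf E[\lambda^6\epsilon^j]\le C(q/\nu)^{j/2},\qquad j=2,3. \tag{S6}$$

**Lemma S.1.** *Let $q\ge2$ and $\nu\ge C_0q$. Let $\Omega=H\oplus\Lambda$ act on $\mathbb R^q\oplus\mathbb R^n$, where $\Lambda$ may depend on $H$ and $\lambda^{-1}I\preceq\Lambda\preceq\lambda I$. Over a fixed affine subspace $\mathcal A$, let $w^*$ minimize $|w|^2$ and let $\widehat w$ minimize $\langle w,\Omega w\rangle$.*

*(i) $\mathsf E|\widehat w|^2\le(1+Cq/\nu)|w^*|^2$.*

*(ii) If $q\ge4$ and $\mathcal A$ contains a fixed unit vector $w^\circ=(y^\circ,z^\circ)$ with $\Lambda z^\circ=z^\circ$, then $\mathsf E|\widehat w|^2\le c:=(\nu-1)/(\nu-q)$.*

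*Proof.* We view vectors in either summand as vectors in the direct sum.

**Step 1: projections.** Let $\mathcal L=\mathcal A-\mathcal A$, and let $F$ be the orthogonal projection onto $\mathcal L^\perp$. Let $\Pi x$ minimize the $\Omega$-norm over $x+\mathcal L$. The linear map $\Pi$ is characterized by $x-\Pi x\in\mathcal L$ and $\Omega\Pi x\in\mathcal L^\perp$. Comparing the two norms gives

$$|Fx|\le|\Pi x|\le\lambda|Fx|,\qquad|x-\Pi x|\le\lambda|x|.$$

Write $w^*=(ae,z)$ with $a\ge0$ and $|e|=1$. Define

$$\sigma=(e^\top H^{-1}e)^{-1},\qquad\gamma=e-\sigma H^{-1}e,\qquad\rho=(I-\sigma\Lambda^{-1})z.$$

Note that $\gamma\perp e$. Put

$$x=w^*-\sigma\Omega^{-1}w^*=(a\gamma,\rho),\qquad\tilde x=\Pi x.$$

Since $\widehat w=\Pi w^*$ and $\Pi$ fixes $\Omega^{-1}w^*$, we have $w^*-\widehat w=x-\tilde x\in\mathcal L$. Hence

$$|\widehat w|^2=|w^*|^2+|x-\tilde x|^2. \tag{S7}$$

Also $\sigma\in[\lambda^{-1},\lambda]$, so $\|I-\sigma\Omega^{-1}\|\le\lambda^2-1\le2\lambda\epsilon$. It follows that $|x-\tilde x|\le2\lambda^2\epsilon|w^*|$, and (S6) proves (i).

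**Step 2: an identity for the excess.** For (ii), we need a remainder that vanishes in the configurations where the bound is attained. Set

$$g=(H^{-1}-I)\gamma+|\gamma|^2H^{-1}e.$$

Then $g\perp e$, because $e^\top H^{-1}\gamma=-|\gamma|^2/\sigma$. Moreover,

$$\Omega^{-1}x=x+\big(ag-a|\gamma|^2H^{-1}e,\ (\Lambda^{-1}-I)\rho\big).$$

Take the inner product with $\Omega\tilde x\in\mathcal L^\perp$. Since $\langle w^*,\tilde x\rangle=\langle w^*,x\rangle=\langle z,\rho\rangle$, we have $a\langle e,\tilde x\rangle=\langle z,\rho-\tilde x\rangle$. Therefore $\langle x,\tilde x\rangle=|\tilde x|^2+\mathcal R$, where

$$\mathcal R=\langle\tilde x,(\Omega-I)\tilde x\rangle+a\langle Fg,\Omega\tilde x\rangle-|\gamma|^2\langle z,\rho-\tilde x\rangle+\langle(I-\Lambda)\rho,\tilde x\rangle.$$

Thus $|x-\tilde x|^2=|x|^2-|\tilde x|^2-2\mathcal R$. Using $|\tilde x|^2\ge|Fx|^2\ge\frac1{10}a^2|F\gamma|^2-\frac19|\rho|^2$, we obtain

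$$|x-\tilde x|^2\le a^2|\gamma|^2-\tfrac1{10}a^2|F\gamma|^2+\tfrac{10}9|\rho|^2+2|\mathcal R|. \tag{S8}$$

**Step 3: the remainder.** With the convention $0/0=0$, put

$$s=a\frac{|F\gamma|}{|\gamma|}+a\frac{|Fg|}{|g|}+|z|.$$

We have

$$|\gamma|\le2\lambda\epsilon,\qquad|\rho|\le2\lambda\epsilon|z|,\qquad|g|\le6\lambda^3\epsilon^2,\qquad|\tilde x|\le2\lambda^2\epsilon s.$$

These give $|\mathcal R|\le36\lambda^6\epsilon^3s^2$.

Let $\tau$ be the average of $|Fv|^2$ over unit vectors $v\in\mathbb R^q$ orthogonal to $e$. Conjugating $H$ by an orthogonal matrix $O$ that fixes $e$ preserves its law and the value of $\lambda$, and sends $(\gamma,g)$ to $(O\gamma,Og)$. Averaging over $O$ and using (S6),

$$\mathsf E|F\gamma|^2=\tau\,\mathsf E|\gamma|^2,\qquad\mathsf E|\mathcal R|\le C(q/\nu)^{3/2}(a^2\tau+|z|^2).$$

**Step 4: the main terms.** In a basis beginning with $e$, we have $\gamma=(0,H_{22}^{-1}H_{21})$. Given $H_{22}$, its second block is $\mathcal N(0,(\nu H_{22})^{-1})$. So (S1) gives $\mathsf E|\gamma|^2=c-1$. Also $\nu\sigma\sim\chi^2_{\nu-q+1}$, which gives $\mathsf E(1-\sigma)^2\le2/\nu+(q/\nu)^2$.

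Put $\Delta=|w^\circ-w^*|^2=1-a^2-|z|^2$. Because $\Lambda z^\circ=z^\circ$,

$$\rho=(1-\sigma)z+\sigma(I-\Lambda^{-1})(z-z^\circ).$$

Consequently,

$$\tfrac{10}9\mathsf E|\rho|^2\le\tfrac54\,\mathsf E(1-\sigma)^2\,|z|^2+C(q/\nu)\Delta.$$

For $q\ge4$ we have $5/(2\nu)\le\frac56(c-1)$. Substituting in (S7) and (S8),

$$\mathsf E|\widehat w|^2\le1-\Big(1-\frac{Cq}\nu\Big)\Delta+(c-1)\Big(a^2-\frac{a^2\tau}{10}+\frac56|z|^2\Big)+C\Big(\frac q\nu\Big)^{3/2}(a^2\tau+|z|^2).$$

Since $c-1\ge3q/(4\nu)$, a large enough $C_0$ makes the right side at most $1+(c-1)(a^2+|z|^2)\le c$. ∎

**Proof of the theorem.** A linear estimator $\sum_it_i^\top\breve\eta_i$ is unbiased for $\ell^\top\eta$ exactly when $\sum_iG_i^\top t_i=\ell$. Associate with it the vector

$$w=\big(\Psi^{1/2}J^\top t_i,\ V_i^{1/2}t_i\big)_{i\le M}.$$

These vectors form an affine subspace $\mathcal A$. The true variance of the estimator is $|w|^2$. Its plug-in variance is $\langle w,\Omega w\rangle$, where

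$$\Omega=\bigoplus_{i\le M}(H\oplus I_r),\qquad H=\Psi^{-1/2}\widehat\Psi\Psi^{-1/2}.$$

By the Gauss–Markov theorem, $\ell^\top\widehat\eta$ corresponds to $\widehat w$. Since $\widehat\Psi$ is independent of the data, $\ell^\top\widehat\eta$ is unbiased with variance $\mathsf E|\widehat w|^2$. Lemma S.1(i) gives part (i).

For part (ii), place the target unit first. Take $\ell=G_1^\top v$ with $v^\top\Sigma_1v=1$, and let $w^\circ$ correspond to $t=(v,0,\dots,0)$. Then $|w^\circ|=1$, and $z^\circ$ is supported on an identity block of $\Omega$. Lemma S.1(ii) applies. ∎

## S.4. Proof of Theorem 3.4(ii)

We need two inequalities for a single Wishart matrix. The first controls each source unit, and the second controls the target.

**Lemma S.2.** *Let $U\sim\mathcal W_r(\nu,I)$ with $\nu\ge4r+6$. Put $c=(\nu-1)/(\nu-r)$ and $h=c/(\nu-r-3)$. For fixed $R\succ0$ and $v\in\mathbb R^r$, the vector $t=(U+R)^{-1}Rv$ satisfies*

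*(a) $\mathsf E|t|^2\le h\,\mathsf E[t^\top Ut]$;*

*(b) $\mathsf E|t|^2+h\,\mathsf E[(v-t)^\top R(v-t)]\le c|v|^2$.*

*Proof.* Put $d=\nu-r+1\ge10$. The hypothesis gives $(\nu-r)(\nu-r-3)\ge\frac9{16}(\nu^2-4)$ and $\nu\ge2r+8$. Hence

$$h(d-4)=c,\qquad h(\nu+1)\le2,\qquad h(\nu+2)\le2c. \tag{S9}$$

**Step 1: reduction to one coordinate.** Rotate so that $R$ is diagonal. Both sides of (a) and (b) are quadratic forms in $v$ that are invariant under coordinate sign changes, so they are diagonal. It suffices to treat $v=e_1$.

Write $R=\mathrm{diag}(\varrho,R_0)$ and $U=(x,Z)^\top(x,Z)$, where $x\in\mathbb R^\nu$ and $Z\in\mathbb R^{\nu\times(r-1)}$ have independent standard Gaussian entries. If $r=1$, the terms involving $Z$ are absent. Define

$$A=Z^\top Z,\qquad N=(A+R_0)^{-1},\qquad B=NR_0N,$$

$$K=I-ZNZ^\top=(I+ZR_0^{-1}Z^\top)^{-1},\qquad T=x^\top Kx,\qquad y=\frac{\varrho}{\varrho+T}.$$

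Block inversion gives $t=y\,(1,-NZ^\top x)$. Therefore

$$\begin{aligned}|t|^2&=y^2(1+x^\top ZN^2Z^\top x),\\ t^\top Ut&=y^2\,x^\top K^2x,\\ (v-t)^\top R(v-t)&=y(1-y)T+y^2\,x^\top ZBZ^\top x.\end{aligned} \tag{S10}$$

Let $\Gamma=A^{1/2}NA^{1/2}$, so that $0\preceq\Gamma\preceq I$. Then $NAN=A^{-1/2}\Gamma^2A^{-1/2}$ and $B=A^{-1/2}(\Gamma-\Gamma^2)A^{-1/2}$. Since $2\Gamma-\Gamma^2\preceq I$,

$$\mathrm{tr}(NAN)+2\,\mathrm{tr}B\le\mathrm{tr}A^{-1}. \tag{S11}$$

**Step 2: averaging over $x$.** Put $w=\mathsf E[y^2\mid Z]$. This depends only on the eigenvalues of $K$. Through those of $R_0^{-1/2}AR_0^{-1/2}$, it is a function of $A$ that increases in the Loewner order.

In an eigenbasis of $K$, the variable $y^2$ is even in each $x_j$ and decreasing in each $x_j^2$. For every $Q\succeq0$ determined by $Z$, Chebyshev's association inequality therefore gives

$$\mathsf E[y^2x^\top Qx\mid Z]\le w\,\mathrm{tr}\,Q. \tag{S12}$$

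The matrix $K$ has $d$ eigenvalues equal to one. Let $\chi\sim\chi^2_d$ be the sum of the corresponding $x_j^2$. Both $T$ and $x^\top K^2x$ are at least $\chi$. With the other coordinates fixed, $(\chi y)^2$ increases in $\chi$. Reweighting the $\chi^2_d$ law by $\chi^{-2}$ gives the $\chi^2_{d-4}$ law, and the association inequality under that law yields

$$\mathsf E[y^2\chi\mid Z]\ge(d-4)w,\qquad\mathsf E[y^2/\chi\mid Z]\le\frac w{d-6}\le w. \tag{S13}$$

Finally, $T\le|x|^2$. Given the direction of $x$, the quantity $y(1-y)/|x|^2$ decreases in $|x|^2$. Reweighting $\chi^2_\nu$ to $\chi^2_{\nu+2}$ in the same way, and using $2y(1-y)\le1-y^2$, gives

$$\mathsf E[y(1-y)T]\le(\nu+2)\,\mathsf E[y(1-y)]\le\tfrac12(\nu+2)(1-\mathsf Ew). \tag{S14}$$

**Step 3: averaging over $Z$.** We claim that

$$\mathsf E[w(1+\mathrm{tr}A^{-1})]\le c\,\mathsf Ew,\qquad\mathsf E[w\,\mathrm{tr}(AB)]\le(\nu+1)\,\mathsf E[w\,\mathrm{tr}B]. \tag{S15}$$

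The density of $A$ is proportional to $(\det A)^{(d-1)/2}e^{-\mathrm{tr}A/2}$. Along each line in direction $I$, it vanishes at the boundary of the positive cone and at infinity, while $w$ is bounded and increasing. Integration by parts along these lines gives

$$\mathsf E\big[w\{(d-1)\,\mathrm{tr}A^{-1}-(r-1)\}\big]\le0.$$

This is the first claim.

For the second, apply Gaussian integration by parts to the field $wZB$, which is smooth with polynomially bounded derivatives:

$$\mathsf E[w\,\mathrm{tr}(AB)]=\mathsf E\Big[\nu w\,\mathrm{tr}B+w\sum_{l,j}(Z\,\partial_{lj}B)_{lj}+\dot w\Big].$$

Here $\partial_{lj}=\partial/\partial Z_{lj}$, and a dot denotes the derivative in $Z$ in direction $ZB$.

Put $D_{lj}=\partial_{lj}A$, which is symmetric. Since $\partial_{lj}B=-ND_{lj}B-BD_{lj}N$,

$$(Z\,\partial_{lj}B)_{lj}=\tfrac12\mathrm{tr}(D_{lj}\,\partial_{lj}B)=-\mathrm{tr}(D_{lj}ND_{lj}B)\le0.$$

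It remains to show that $\dot w\le w\,\mathrm{tr}B$. Write $Z=OA^{1/2}$ with $O^\top O=I$, so that $K=I-O\Gamma O^\top$. Differentiating $K$ and using $KZR_0^{-1}=ZN$,

$$-\dot K=KZBNZ^\top+(KZBNZ^\top)^\top=O(Y+Y^\top)O^\top,$$

where $Y=(I-\Gamma)(\Gamma-\Gamma^2)A^{-1}\Gamma$.

Take an eigenbasis of $\Gamma$, with eigenvalues $\gamma_j$, and extend its image under $O$ to an eigenbasis of $K$. In this basis, the diagonal entries of $-\dot K$ are $2\gamma_j^2(1-\gamma_j)^2(A^{-1})_{jj}$ and zeros. They are nonnegative, and their sum is at most $\frac12\mathrm{tr}B$ because $\gamma_j(1-\gamma_j)\le\frac14$. Arguing as for (S12) and then using (S13),

$$\dot w=2\,\mathsf E\Big[\frac{y^2}{\varrho+T}\,x^\top(-\dot K)x\ \Big|\ Z\Big]\le\mathsf E\Big[\frac{y^2}{\varrho+T}\ \Big|\ Z\Big]\mathrm{tr}B\le w\,\mathrm{tr}B.$$

This proves (S15).

**Step 4: conclusion.** By (S9)–(S13) and (S15),

$$\mathsf E|t|^2\le\mathsf E[w(1+\mathrm{tr}A^{-1})]\le c\,\mathsf Ew=h(d-4)\,\mathsf Ew\le h\,\mathsf E[t^\top Ut].$$

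This is (a). By (S9), (S10), (S12) and (S14), the left side of (b) is at most

$$\mathsf E\big[w\{1+\mathrm{tr}(NAN)+h\,\mathrm{tr}(AB)\}\big]+c(1-\mathsf Ew).$$

By (S15) and (S9), we may replace $h\,\mathrm{tr}(AB)$ with $2\,\mathrm{tr}B$ inside the expectation. Then (S11) and (S15) bound the expectation by $c\,\mathsf Ew$, which proves (b). ∎

**Proof of the theorem.** Fix a vector $\ell$ and $s>0$. Define

$$P=sI+\sum_iG_i^\top\widehat\Sigma_i^{-1}G_i,\qquad x=P^{-1}\ell,\qquad t_i=\widehat\Sigma_i^{-1}G_ix.$$

As $s\downarrow0$, the $t_i$ converge to the weights of $\ell^\top\widehat\eta$, which are independent of the unit estimates. The estimator is thus conditionally unbiased. By Fatou's lemma, its mean squared error is at most

$$\liminf_{s\downarrow0}\sum_i\mathsf E[t_i^\top\Sigma_it_i].$$

Let $P_i=P-G_i^\top\widehat\Sigma_i^{-1}G_i$ and $R_i=G_iP_i^{-1}G_i^\top\succ0$. Both are independent of $U_i$. From $P_ix=\ell-G_i^\top t_i$ we get

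$$t_i=(h_iU_i+R_i)^{-1}G_iP_i^{-1}\ell.$$

Condition on the other Wishart matrices. Apply Lemma S.2(a) to $\Sigma_i^{1/2}t_i$, with $U=\Sigma_i^{-1/2}U_i\Sigma_i^{-1/2}$ and $R=h_i^{-1}\Sigma_i^{-1/2}R_i\Sigma_i^{-1/2}$. This gives

$$\mathsf E[t_i^\top\Sigma_it_i]\le\mathsf E[t_i^\top\widehat\Sigma_it_i]. \tag{S16}$$

Now let the target be unit 1 and take $\ell=G_1^\top v$. Then $t_1=(h_1U_1+R_1)^{-1}R_1v$, and

$$\sum_{i\ge2}t_i^\top\widehat\Sigma_it_i\le x^\top P_1x=(v-t_1)^\top R_1(v-t_1).$$

Use (S16) for $i\ge2$, and then Lemma S.2(b) conditionally on $R_1$:

$$\sum_i\mathsf E[t_i^\top\Sigma_it_i]\le\mathsf E\big[t_1^\top\Sigma_1t_1+(v-t_1)^\top R_1(v-t_1)\big]\le\frac{\nu_1-1}{\nu_1-r}\,v^\top\Sigma_1v.$$

The target was arbitrary, so this proves the inflation bounds.

For the comparison with the oracle, let $\ell$ be arbitrary and let $t_i^*$ be the weights of $\ell^\top\widehat\eta_{\rm OR}$. By the Gauss–Markov theorem,

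$$\sum_it_i^\top\widehat\Sigma_it_i\le\ell^\top P^{-1}\ell\le\ell^\top(P-sI)^{-1}\ell\le\sum_it_i^{*\top}\widehat\Sigma_it_i^*.$$

Take expectations, and use (S16) and $\mathsf E\widehat\Sigma_i=\nu_ih_i\Sigma_i$. ∎
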